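# A QUADRATIC GAP BETWEEN THE CP-RANK AND THE CP-PLUS-RANK IN THE INTERIOR OF THE COMPLETELY POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson [*Electronic Journal of Linear Algebra*, 20:723–729, 2010] showed that a nonsingular matrix is in the interior of the completely positive cone exactly when it equals $BB^T$ for some nonnegative $B$ with a strictly positive column. We prove that for every $n$ there is an interior matrix of order $n$ which has a nonnegative factor with $n$ columns, but for which every factor of Dickinson's form has at least $n^2/2-Kn$ columns, where $K$ is an absolute constant. This is best possible up to the value of $K$. Subtracting an arbitrarily small positive multiple of the identity from this matrix raises its cp-rank from $n$ to $n^2/2+O(n)$.

**Key words.** Completely positive matrices, Copositive matrices, cp-rank, cp-plus-rank.

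**AMS subject classifications.** 15A23, 15B48.

**1. Introduction.** Many hard quadratic problems can be written as linear problems over the completely positive cone. The usual evidence that a matrix $M$ belongs to this cone is a factorisation $M=BB^T$ with $B\ge 0$, or equivalently a *rank-one decomposition* $M=\sum_{i=1}^r v_iv_i^T$ with all $v_i\ge0$. The least possible $r$ is the *cp-rank* $\operatorname{cpr}(M)$. If the $v_i$ must be strictly positive, the least $r$ is the *cp-plus-rank* $\operatorname{cpr}^+(M)$. Either number is $\infty$ if no such decomposition exists.

Our notation is as follows:

- Inner product and quadratic form: $\langle A,B\rangle:=\operatorname{trace}(A^TB)$ and $A[v]:=v^TAv$.
- Copositive cone: $\mathcal C:=\{A=A^T\mid A[v]\ge0\ \forall v\ge0\}$.
- Completely positive cone: $\mathcal C^*:=\{BB^T\mid B\ge0\}$.
- Norms: $|v|$ is the Euclidean norm and $\|v\|:=\sum_i|v_i|$. A vector is *normalised* if $\|v\|=1$.
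- Index sets: $\mathbf 1_S$ is the indicator vector of $S$, and $v_S$ is $v$ with its entries outside $S$ set to zero.
- Identity and all-ones matrices: $I$ and $J$.

Building on work of Dür and Still [6], Dickinson [5, Theorems 3.5 and 3.8] proved that

$$
\begin{aligned}
\operatorname{int}(\mathcal C^*)&=\{BB^T\mid \operatorname{rank}B=n,\ B\ge0,\ \text{some column of $B$ is strictly positive}\}\\
&=\{BB^T\mid \operatorname{rank}B=n,\ B>0\}.
\end{aligned}\tag{1.1}
$$

He also gave examples in which a particular decomposition of an interior matrix has neither form. In those examples a strictly positive decomposition of the same length exists. The question is how much longer it may have to be in general. This matters for algorithms which return a decomposition of the form (1.1), such as [15], and for those which fix the number of columns in advance, such as [7, 9].

Bomze, Dickinson and Still [1] introduced the cp-plus-rank and showed that it generically equals the cp-rank. The two can differ, and Pfeffer and Samper [12] study interior matrices of order five for which they are 5 and 6. We know of no earlier result showing that the difference is unbounded in the interior.

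The largest cp-rank $p_n$ of a completely positive matrix of order $n\ge5$ satisfies

$$
\tfrac12n(n-3)-1\le p_n\le\tfrac12n(n+1)-4. \tag{1.2}
$$

The upper bound is from [14, Corollary 5.2]. The lower bound is due to Lavi [10], and the leading term was first found by Bomze, Schachinger and Ullrich [3].

We shall show (Theorem 6.3) that, up to a linear term, a single matrix can span the whole available range. For every $n$ there is a matrix $M\in\operatorname{int}(\mathcal C^*)$ of order $n$ with

$$
\operatorname{cpr}(M)=n\qquad\text{and}\qquad\operatorname{cpr}^+(M)\ge \tfrac12n^2-Kn,
$$

where $K$ is an absolute constant.

The lower bounds in [2, 3, 10] come from the zeros of a nonzero copositive matrix orthogonal to $M$. An interior matrix has no such partner, so we modify this idea. We construct a set of $n^2/2-O(n)$ special vectors. For each decomposition of $M$ which is too short to come close to enough of them, we find a matrix orthogonal to $M$ whose quadratic form can be negative on the orthant only near the special vectors that were missed.

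Section 2 contains two lemmas on zeros. Sections 3 and 4 prepare the two parts of the construction, Section 5 combines them, and Section 6 gives the main theorem.

**2. Zeros and perturbations of copositive matrices.** Following [5], let $\mathcal V^A:=\{v\ge0\mid A[v]=0\}$ be the set of zeros of $A$ in the nonnegative orthant.

DEFINITION 2.1. For $A\in\mathcal C$ and $v\in\mathcal V^A\setminus\{0\}$, the *tight set* of $v$ is $T(v):=\{j\mid (Av)_j=0\}$.

The first lemma is standard, and its proof is the argument of [4, Lemma 1] and [5, Theorem 2.2].

LEMMA 2.2. *Let $A\in\mathcal C$ and $v\in\mathcal V^A\setminus\{0\}$. Then $Av\ge0$ and $\operatorname{supp}v\subseteq T(v)$. For each $j\in T(v)$, the principal submatrix of $A$ on $\operatorname{supp}v\cup\{j\}$ is positive semidefinite.*

*Proof.* If $h$ is nonnegative outside $\operatorname{supp}v$, then $0\le A[v+\theta h]=2\theta h^TAv+\theta^2A[h]$ for small $\theta>0$. Taking $h=e_i$, and also $h=-e_i$ for $i\in\operatorname{supp}v$, gives the first two claims. If $h$ is supported on $\operatorname{supp}v\cup\{j\}$, then $h^TAv=0$ and the inequality applies to $h$ or to $-h$. Hence $A[h]\ge0$. ∎

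The second lemma reduces the study of a perturbed form to a list of principal submatrices.

LEMMA 2.3. *Let $A^0\in\mathcal C$ and $0<\delta<1$. Let $\mathcal F$ be a family of index sets such that every tight set of $A^0$ is contained in a member of $\mathcal F$. Then the following holds for every symmetric $A$ sufficiently close to $A^0$. If $v\ge0$ is normalised and $A[v]\le0$, then there is $S\in\mathcal F$ such that $\|v-v_S\|\le\delta$ and either $v=v_S$ or $A[v_S]<A[v]$.*

*Proof.* Otherwise there are counterexamples $(A^k,v^k)$ with $A^k\to A^0$ and $v^k\to v$. Then $v\in\mathcal V^{A^0}\setminus\{0\}$, and we choose $S\in\mathcal F$ containing $T(v)$. The vectors $w^k:=v^k-v^k_S\ge0$ tend to zero, and

$$A^k[v^k]-A^k[v^k_S]=(w^k)^TA^k(2v^k-w^k).$$

The vector $A^k(2v^k-w^k)$ tends to $2A^0v$, which is strictly positive outside $S$. For large $k$ the difference is therefore positive unless $w^k=0$, a contradiction. ∎

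**3. Splitting a vector into cells.** In Sections 3–5 we fix an integer $\ell\ge3$. Small parameters and implied constants in these sections may depend on $\ell$.

Let $N$ be a set of twelve indices, divided into triples $N_1,\dots,N_4$. Put $Q:=Q^0+\mu R$, where $\mu>0$ is small and $Q^0$ is block diagonal with the block $5I-2J$ on each triple. The symmetric matrix $R$ has

- zero blocks on the diagonal,
- all entries equal to $1$ in the blocks $N_1\times N_2$ and $N_3\times N_4$,
- entries in $[-3,-2]$ in the block $(N_1\cup N_2)\times(N_3\cup N_4)$.

In this section $(i,j)$ always stands for $(1,2)$ or $(3,4)$. For $a\notin N_i\cup N_j$ define

$$\rho(a):=\frac{(R\mathbf 1_{N_j})_a}{(R\mathbf 1_{N_i})_a}\in[\tfrac23,\tfrac32].$$

We choose the free entries of $R$ generically, so that for each $(i,j)$ these six numbers are distinct.

A *splitting* of $z\in\mathbb R^N_+$ is a tuple $x=(x_1,\dots,x_\ell)$ of vectors in $\mathbb R^N_+$ whose sum $\bar x:=\sum_gx_g$ equals $z$. We call the positions $g$ *cells*. A splitting is *optimal* if, among the splittings of $z$, it minimises the *cost*

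$$\varphi(x):=\sum_{g=1}^\ell Q[x_g].$$

LEMMA 3.1. *For sufficiently small $\mu>0$ the following hold.*

(a) *Every $2\times2$ principal submatrix of $Q$ is positive definite.*

(b) *There are $c>0$ and an open cone $\mathcal O$ of strictly positive vectors, containing $\mathbf 1_N$, such that every splitting with $\bar x\in\mathcal O$ satisfies*
$$\varphi(x)\ge Q[\bar x]+c\sum_{g\ne h}\|x_g\|\,\|x_h\|.$$

(c) *Let $\rho\in[\frac12,2]$, and let $z\ge0$ be sufficiently close to $\rho\mathbf 1_{N_i}+\mathbf 1_{N_j}$. Then every optimal splitting of $z$ puts all of $z_{N_i}$ in one cell and all of $z_{N_j}$ in another.*

*Proof.* Part (a) holds for $Q^0$, and hence for small $\mu$.

Consider a splitting $x$ of the all-ones vector $\mathbf 1$ on a single triple, and put $s_g:=\|x_g\|$. Since $|x_g|^2\ge s_g^2/3$ and $\sum_gs_g=3$, we have

$$
\begin{aligned}
\sum_gQ^0[x_g]-Q^0[\mathbf 1]&=\sum_g\big(2s_g(3-s_g)-5(s_g-|x_g|^2)\big)\\
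&\ge\frac13\sum_gs_g(3-s_g)\ \ge\ 3-\max_gs_g .
\end{aligned}\tag{3.1}
$$

Let $z^0$ be $\mathbf 1_N$ or $\rho\mathbf 1_{N_i}+\mathbf 1_{N_j}$. Write the splittings of $z$ as $x_{g,a}=z_ap_{g,a}$, where $p\ge0$ and $\sum_gp_{g,a}=1$. Let $\Omega$ be the set of those $p$ for which each triple in $\operatorname{supp}z^0$ lies in a single cell. The cost computed with $Q^0$ and $z^0$ is constant on $\Omega$. By (3.1), it exceeds this constant by at least $\operatorname{dist}(p,\Omega)/8$, with distance measured in $\|\cdot\|$.

The true cost differs from it by a quadratic polynomial in $p$. If $\mu$ and $z-z^0$ are small, this polynomial has Lipschitz constant at most $1/16$, uniformly in $\rho$. Moving $p$ to a nearest point of $\Omega$ then lowers the true cost by at least $\operatorname{dist}(p,\Omega)/16$.

It remains to compare the points of $\Omega$. For $z=\rho\mathbf 1_{N_i}+\mathbf 1_{N_j}$, putting the two triples in the same cell adds $18\mu\rho$ to the cost. Separating them is therefore strictly better for all nearby $z$, which proves (c).

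For $z=\mathbf 1_N$, let $\Omega_1\subseteq\Omega$ consist of the points that use only one cell. Any other point of $\Omega$ separates at least two of the four pairs of triples joined by negative entries of $R$. It separates at most two pairs joined by positive entries. Its cost is therefore larger than $Q[z]$ by at least $2\mu(36-18)$. As $\Omega$ is finite in this case, there is $c'>0$ such that

$$\varphi(x)\ge Q[z]+c'\operatorname{dist}(p,\Omega_1)$$

for all $z$ near $\mathbf 1_N$. The sum in (b) is Lipschitz in $p$ and vanishes on $\Omega_1$. This gives (b) near $\mathbf 1_N$, and homogeneity extends it to a cone. ∎

We fix such a $\mu$ and turn to the splittings that use exactly two cells.

DEFINITION 3.2. A pair $(d,d')$ of linearly independent vectors in $\mathbb R^N_+$ is *stable* if the following holds. For every $z$ close to $d+d'$ and with the same support, there are vectors $d(z),d'(z)$ such that the optimal splittings of $z$ are exactly those with $d(z)$ in one cell, $d'(z)$ in another and zero elsewhere. Moreover, $(d(z),d'(z))\to(d,d')$ as $z\to d+d'$.

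A positive multiple of a stable pair is stable.

LEMMA 3.3.

(a) *Let $N',N''\subseteq N\setminus(N_i\cup N_j)$ have at most one element each, with $\rho(a)<\rho(b)$ if $a\in N'$ and $b\in N''$. Among the pairs with supports $N_i\cup N'$ and $N_j\cup N''$, the stable ones contain a nonempty open set.*

(b) *For every $a\notin N_i\cup N_j$ there is a stable pair with supports $N_i\cup\{a\}$ and $N_j\cup\{a\}$.*

*Proof.* Let $z$ be close to $z^0=\rho\mathbf 1_{N_i}+\mathbf 1_{N_j}$. By Lemma 3.1(c), an optimal splitting puts $N_i$ in a cell $g$ and $N_j$ in a cell $h\ne g$. An index $a\notin N_i\cup N_j$ can have mass only in those cells $k$ where $\partial\varphi/\partial x_{k,a}=2(Qx_k)_a$ is smallest. As $z\to z^0$, this derivative tends to

$$2\mu\rho(R\mathbf 1_{N_i})_a<0\ \text{ for }k=g,\qquad 2\mu(R\mathbf 1_{N_j})_a<0\ \text{ for }k=h,\qquad 0\ \text{ otherwise}.$$

Thus $a$ uses only the cells $g$ and $h$. It uses only $g$ if $\rho(a)<\rho$, and only $h$ if $\rho(a)>\rho$.

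For (a), choose $\rho\in[\frac12,2]$ larger than $\rho(a)$ for $a\in N'$ and smaller than $\rho(b)$ for $b\in N''$. Every $z$ near $z^0$ with support $N_i\cup N_j\cup N'\cup N''$ then gives the stable pair $(z_{N_i\cup N'},z_{N_j\cup N''})$.

For (b), take $\rho=\rho(a)$ and $z^1=z^0+\theta e_a$ with $\theta>0$ small. For $z$ near $z^1$ with the same support, only $x_{g,a}\in[0,z_a]$ remains to be determined. The cost is a strictly convex quadratic in this variable, with coefficients continuous in $z$ and independent of $g,h$. At $z=z^1$ its minimiser is $\theta/2$. ∎

THEOREM 3.4. *There are stable pairs $(d_m,d'_m)$, $m=1,\dots,78$, such that*

$$X:=\sum_{m=1}^{78}\big(d_m{d'_m}^T+d'_md_m^T\big)$$

*is not a nonnegative combination of fewer than $144$ of the $156$ matrices $d_m{d'_m}^T$ and $d'_md_m^T$. The latter property persists, with $X$ redefined accordingly, under small perturbations of the pairs.*

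*Proof.* List $N_1$ first, then the elements of $N_3\cup N_4$ by increasing $\rho$, and then $N_2$. Call a position $(a,b)$ *forward* if $a$ precedes $b$ and they are not both in $N_1$ or both in $N_2$. There are 60 forward positions.

Apply Lemma 3.3(a) with $(i,j)=(1,2)$. The matrices $d{d'}^T$ from an open set of pairs span all matrices supported on $(N_1\cup N')\times(N_2\cup N'')$. These rectangles consist of forward positions and cover all of them. We can therefore choose 60 stable pairs whose matrices $d{d'}^T$ form a basis for the matrices supported on forward positions.

For each of the six pairs $\{a,b\}$ inside $N_1$ or inside $N_2$, labelled so that $\rho(a)<\rho(b)$, take a stable pair with supports $N_3\cup\{a\}$ and $N_4\cup\{b\}$. Its matrix $d{d'}^T$ has zero diagonal, and its only nonzero entry in the blocks $N_1\times N_1$ and $N_2\times N_2$ is at $(a,b)$. The 66 matrices chosen so far, together with their transposes, thus form a basis for the $12\times12$ matrices with zero diagonal.

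Finally, for each $a\in N$ take a pair from Lemma 3.3(b) and multiply it by a small $\theta>0$. Its two matrices are the only ones with a nonzero $(a,a)$ entry. In any nonnegative representation of $X$, their coefficients therefore sum to 2. So at least 12 of these 24 matrices are used, and their total contribution is $O(\theta^2)$. The coefficients of the 132 basis matrices are then $1+O(\theta^2)$, which is positive for small $\theta$. This gives at least $132+12=144$ terms.

Suppose that a sequence of perturbed systems converging to this one had shorter representations. Their coefficients would be bounded, since each of the 156 matrices has a positive entry sum. A subsequence would give a shorter representation of $X$, which is impossible. ∎

**4. A copositive matrix of fixed order.** We now construct a matrix $C$ whose order does not depend on $\ell$. Some of its zeros select the vectors that are to be split. Others cover every pair of indices, which is needed because an interior matrix has no zero entries. There are three steps.

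*Step 1.* Let $Y$ be a set of 13 new indices, with two-element subsets $Y_1,\dots,Y_{78}$, and put $Z:=N\cup Y$. Let $L=L_1\cup L_2$ be a set of further indices, where $|L_1|=12$ and $L_2$ labels the 78 pairs of Theorem 3.4. Choose a basis $(\beta_m)_{m\in L_1}$ of $\mathbb R^N$ inside $\mathcal O$. Define vectors in $\mathbb R^Z_+$ by

$$z^m:=\beta_m\quad(m\in L_1),\qquad z^m:=d_m+d'_m+\mathbf 1_{Y_m}\quad(m\in L_2).$$

No two of them are parallel, and each has at least six nonzero entries in $N$.

The parameters of $C$ are vectors $\xi^m\in\mathbb R^Z$ for $m\in L$, and a symmetric matrix $E$ on $Y$ with zero diagonal. On $\mathbb R^Z\times\mathbb R^L$ we set

$$C[(z,t)]:=|z|^2+E[z_Y]-2\sum_{m\in L}t_m(\xi^m)^Tz+\Big(\sum_{m\in L}t_m\Big)^2 .$$

The *reference parameters* are $E=0$ and

$$\xi^m_a=z^m_a/|z^m|\ \text{ for }a\in\operatorname{supp}z^m,\qquad \xi_a^m=-\tfrac12\ \text{ otherwise}.$$

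We only consider parameters close to these.

*Step 2.* Let $\mathcal P$ consist of the set $Y$, the two-element subsets of $Z$ not contained in $Y$, and the sets $\{a,m\}$ with $a\in Z$ and $m\in L$. No member of $\mathcal P$ contains another, and $C$ is positive definite on each member. For $U\in\mathcal P$ put $\gamma_U:=C[\mathbf 1_U]^{1/2}$, and add an index $k_U$ with

$$C_{k_U,j}:=-(C\mathbf 1_U)_j/\gamma_U\qquad(j\in U).$$

All other new entries are 1. For $v$ supported on $U\cup\{k_U\}$ we then have

$$C[v]=C\big[v_U-(v_{k_U}/\gamma_U)\mathbf 1_U\big].\tag{4.1}$$

This principal submatrix is thus positive semidefinite, with kernel spanned by $b_U:=\mathbf 1_U+\gamma_Ue_{k_U}$.

Let $V$ be the set of all indices introduced so far. Call two distinct indices *near* if both lie in some $U\cup\{k_U\}$. Near pairs have entries in $(-1,1)$, and all other entries of $C$ on $V$ equal 1.

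*Step 3.* Add an index $i'$ for each $i\in V$. Also add an index $P$ for each subset $P\subseteq V$ of size one or two that is not a near pair. Let $W$ be the resulting index set, and let $H$ be the graph on $W$ with edges

$$i\sim i',\qquad P\sim i\ \ (i\in P),\qquad P\sim i'\ \ (i\notin P).$$

Set $C_{pq}:=-1$ on the edges of $H$, and set all remaining new entries to 1. Copositive matrices built in this manner from triangle-free graphs are classical; see Hoffman and Pereira [8].

Call two distinct indices *far* if they are neither near nor adjacent, and write $H(p)$ for the set of neighbours of $p$. The graph has three properties.

(H1) Any two elements of $H(p)$ are far. This is seen from
$$H(i)=\{i'\}\cup\{P\mid i\in P\},\quad H(i')=\{i\}\cup\{P\mid i\notin P\},\quad H(P)=P\cup\{j'\mid j\notin P\}.$$

(H2) Every far pair has a common neighbour, as the table shows.

| Far pair | Common neighbour |
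|---|---|
| $i,\ j$ | $P=\{i,j\}$ |
| $i,\ j'$ with $j\ne i$ | $P=\{i\}$ |
| $i',\ j'$ | $P=\{k\}$ with $k\ne i,j$ |
| $i,\ P$ with $i\notin P$ | $i'$ |
| $i',\ P$ with $i\in P$ | $i$ |
| $P_1,\ P_2$ | $k'$ with $k\notin P_1\cup P_2$ |

(H3) $H$ is connected. Indeed, any two indices outside $V$ are adjacent or far, and $i\sim i'$ for $i\in V$.

Let $C^0$ be the matrix $C$ at the reference parameters. Let $\mathcal F$ be the family of the following sets:

1. $S_m:=\operatorname{supp}z^m\cup\{m\}$, for $m\in L$;
2. $U\cup\{k_U\}$, for $U\in\mathcal P$;
3. $H(p)\cup H(q)$, for $p\sim q$.

THEOREM 4.1. *The matrix $C^0$ is copositive, and each of its tight sets is contained in a member of $\mathcal F$.*

*Proof.* Consider an index set with no far pair. If it meets $W\setminus V$, then it lies in an edge by (H1). If it lies in $V$ and contains $k_U$, then it lies in $U\cup\{k_U\}$. Otherwise it lies in some $Z\cup\{m\}$.

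The matrix $C^0$ is copositive on each of these sets. In the last case this holds because $(\xi^m)^Tz\le|z|$ for $z\ge0$, with equality only on the ray of $z^m$. The zeros whose supports contain no far pair are therefore the nonnegative multiples of

$$e_p+e_q\ \ (p\sim q),\qquad b_U,\qquad y^m:=z^m+|z^m|e_m.\tag{4.2}$$

If $i,j$ are far, then the form is affine in the direction $e_i-e_j$. Shifting mass as in Motzkin and Straus [11], we see that its minimum over the standard simplex is attained on a support with no far pair. Hence $C^0\in\mathcal C$.

We next claim that $T(v)=\operatorname{supp}v$ for $v=y^m$ and for $v=b_U$. Suppose that $j\in T(v)\setminus\operatorname{supp}v$. By Lemma 2.2, the submatrix on $\operatorname{supp}v\cup\{j\}$ is a Gram matrix of unit vectors. Those indexed by $\operatorname{supp}v$ are pairwise nonparallel. So $j$ is near to all but at most one element of $\operatorname{supp}v$, and in particular $j\in V$.

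For $v=y^m$ this also rules out $j=k_U$. If $j\in Z$, then $(C^0v)_j=|z^m|/2>0$. If $j\in L$, then $(C^0v)_j=|z^m|-(\xi^j)^Tz^m>0$. Both contradict $j\in T(v)$.

For $v=b_U$, the index $j$ is far from $k_U$, so it is near to every element of $U$. No other member of $\mathcal P$ contains $U$, so $j\in Z\cup L$. The Gram vectors of $j$ and $k_U$ coincide. Hence $\mathbf 1_U+\gamma_Ue_j$ is a zero whose support lies in $Z\cup L$ and has no far pair. By (4.2) it is a multiple of some $y^m$. This is impossible, as it has at most three nonzero entries in $N$. The claim follows.

Now let $v$ be any nonzero zero. Suppose first that its support contains some $p\notin V$. Since $(C^0v)_p=0$, the support also contains a neighbour $q$ of $p$. For $j\in T(v)$, the submatrix on $\{p,q,j\}$ is positive semidefinite, so $C^0_{jp}=-C^0_{jq}$. As $C^0_{jp}=\pm1$, we get $j\in H(p)\cup H(q)$.

Suppose instead that $\operatorname{supp}v\subseteq V$. The submatrix on $\operatorname{supp}v$ is positive semidefinite, so its kernel contains $e_i-e_j$ for each far pair in the support. Shifting mass gives a nonzero $v'\ge0$ in this kernel whose support has no far pair. Then $v'$ is a multiple of some $y^m$ or $b_U$, and $\operatorname{supp}v\subseteq T(v')=\operatorname{supp}v'$. So $v$ is itself such a multiple, and $T(v)\in\mathcal F$ by the claim. ∎

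Let $\mathcal B$ consist of the following vectors:

- $b_U$, for each $U\in\mathcal P$;
- $e_p+e_q$, for each edge;
- $e_i+2e_p+e_j$, for each far pair $i,j$, with one fixed common neighbour $p$.

They all satisfy $C[b]=0$, and every pair of indices lies in the support of one of them. The set $\mathcal B$ depends on $E$ only through $E[\mathbf 1_Y]$. The numbers $|W|$ and $|\mathcal B|$ are absolute constants.

LEMMA 4.2. *If $A\in\mathcal C$ and $\mathcal B\subseteq\mathcal V^A$, then all diagonal entries of $A$ equal some $\kappa\ge0$, and $A[\mathbf 1_U]=\kappa\,C[\mathbf 1_U]$ for all $U\in\mathcal P$.*

*Proof.* By Lemma 2.2, $Ab$ vanishes on $\operatorname{supp}b$ for each $b\in\mathcal B$. For an edge this gives $A_{pp}=-A_{pq}=A_{qq}$, so the first claim follows from (H3). For $b_U$ it gives $A[\mathbf 1_U]=-\gamma_U\mathbf 1_U^TAe_{k_U}=\gamma_U^2\kappa$. ∎

**5. An interior matrix with no short positive decomposition.** Replace each index $a\in N$ of $W$ by $\ell$ indices $(g,a)$, one for each cell. For a vector $v$ on the enlarged index set, let $x=(x_1,\dots,x_\ell)$ denote its part on these indices. Let $\bar v\in\mathbb R^W$ be obtained from $v$ by replacing $x$ with $\bar x$.

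In the other direction, for $b\in\mathbb R^W$ let $b^\sharp$ be obtained by putting $b_N/\ell$ in every cell. For $S\subseteq W$, let $S^\sharp$ be the corresponding enlarged index set. Put

$$x^\circ_g:=x_g-\bar x/\ell,\qquad \psi(x):=\sum_gQ[x_g^\circ]=\varphi(x)-Q[\bar x]/\ell.$$

We write $C_{\xi,E}$ to show the parameters. For $\eta>0$ define the symmetric matrix $F$ by

$$F[v]:=C_{\xi,0}[\bar v]+\eta\psi(x).$$

LEMMA 5.1. *For small $\eta>0$ one can choose $\xi$, tending to its reference value as $\eta\to0$, so that $F$ is copositive on each $S_m^\sharp$. Its zeros there are exactly the nonnegative multiples of the following vectors, whose $m$th entry is a number $\tau_m>0$.*

(a) *For $m\in L_1$: vectors $u^m_g$, $1\le g\le\ell$, with $\tilde\beta_m$ in cell $g$ and zero in the other cells.*

(b) *For $m\in L_2$: vectors $u^m_{gh}$, $g\ne h$, with $\tilde d_m$ in cell $g$, $\tilde d'_m$ in cell $h$ and zero in the other cells. Their two entries on $Y_m$ have product $1$.*

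*As $\eta\to0$, we have $\tilde\beta_m\to\beta_m$, $(\tilde d_m,\tilde d'_m)\to(d_m,d'_m)$ and $\tau_m\to|z^m|$, and the entries on $Y_m$ tend to $1$.*

*Proof.* Fix $m$. Let $y$ range over the nonnegative vectors supported on $(\operatorname{supp}z^m)^\sharp$, with cell part $x$. Put

$$\Phi(y):=|\bar y|^2+\eta\psi(x)=(1+O(\eta))|\bar y|^2 .$$

The compact set $\mathcal K_\eta:=\{\bar y\mid\Phi(y)\le1\}$ converges to the nonnegative part of the unit ball on $\operatorname{supp}z^m$.

The support function of $\mathcal K_\eta$ is convex and finite, so it is differentiable almost everywhere [13, Theorem 25.5]. At a point of differentiability the maximiser over $\mathcal K_\eta$ is unique, because every maximiser is a subgradient. Choose such a point within $\eta$ of $z^m/|z^m|$, and rescale it so that the maximum is 1. Use it as $\xi^m$ on $\operatorname{supp}z^m$, keeping the other entries at $-\frac12$. Both this point and its maximiser $z_\eta$ tend to $z^m/|z^m|$.

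We now have $(\xi^m)^T\bar y\le\Phi(y)^{1/2}$. For $t\ge0$ this gives

$$F[y+te_m]=\big(\Phi(y)^{1/2}-t\big)^2+2t\big(\Phi(y)^{1/2}-(\xi^m)^T\bar y\big)\ge0 .$$

A nonzero zero has $t>0$. The zeros with $t=1$ are given by $\bar y=z_\eta$ and $\Phi(y)=1$.

The minimum of $\Phi$ subject to $\bar y=z_\eta$ is 1, since otherwise a larger multiple of $z_\eta$ would lie in $\mathcal K_\eta$. Also $\Phi(y)-\eta\varphi(x)$ depends only on $\bar y$. These zeros therefore correspond exactly to the optimal splittings of $(z_\eta)_N$. Lemma 3.1(b) and Definition 3.2 describe these splittings, and rescaling gives the stated normalisation. ∎

We take $\eta$ small enough that the $\tilde\beta_m$ form a basis lying in $\mathcal O$, each pair $\tilde d_m,\tilde d'_m$ is linearly independent, and these pairs have the property in Theorem 3.4.

For small $\varepsilon>0$, let $E_\varepsilon:=-\varepsilon(J-I)$ on $Y$, and form $\mathcal B$ with the parameters $(\xi,E_\varepsilon)$. Our matrix is

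$$M:=\sum_{b\in\mathcal B}b^\sharp (b^\sharp)^T+\sum_{m\in L_1}\sum_{g=1}^\ell u^m_g(u^m_g)^T.\tag{5.1}$$

This decomposition has $12\ell+|\mathcal B|$ terms. All entries of $M$ are positive, because the supports in $\mathcal B$ cover all pairs.

THEOREM 5.2. *We have $M\in\operatorname{int}(\mathcal C^*)$.*

*Proof.* By [5, Lemma 3.1], it suffices to show that $A\in\mathcal C$ and $\langle A,M\rangle=0$ imply $A=0$. The matrix $M$ is invariant under permutations of the cells, and $\mathcal C$ is pointed. By averaging, we may assume that $A$ is invariant too. Every vector in (5.1) is a zero of $A$.

The form $b\mapsto A[b^\sharp]$ is copositive and vanishes on $\mathcal B$. Take $\kappa\ge0$ from Lemma 4.2, and put $A':=A-\kappa F$ and $\bar A'[b]:=A'[b^\sharp]$. Since $F[b^\sharp]=C_{\xi,0}[b]$, that lemma shows that $\bar A'$ vanishes on the diagonal and on all two-element members of $\mathcal P$. It also gives

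$$\bar A'[\mathbf 1_Y]=\kappa E_\varepsilon[\mathbf 1_Y]=-156\,\varepsilon\kappa.\tag{5.2}$$

By invariance, $A'_{(g,a),j}=\bar A'_{a,j}=0$ for $j\in Y\cup L$. On the cells, $A'$ has a common diagonal block $A_0$ and a common off-diagonal block $A_1$. As $\bar A'$ vanishes on $N\times N$, we have $A_0+(\ell-1)A_1=0$.

For $m\in L_1$, the vector $u_g^m$ is a zero of $A$ and of the copositive restriction of $F$ to $S_m^\sharp$. By Lemma 2.2, $A'u^m_g$ vanishes on cell $g$, which means that $A_0\tilde\beta_m=0$. The $\tilde\beta_m$ form a basis, so $A_0=0$ and then $A_1=0$.

For $m\in L_2$ with $Y_m=\{i,j\}$, it follows that

$$0\le A[u^m_{gh}]=A'[u^m_{gh}]=2A'_{ij}.$$

Summing over $m$ and using (5.2) gives $\kappa=0$. Thus $A=A'$ is copositive with zero diagonal, and so it is entrywise nonnegative. As $M>0$ and $\langle A,M\rangle=0$, we conclude that $A=0$. ∎

The special vectors mentioned in the introduction are

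$$\mathcal U:=\{u^m_{gh}\mid m\in L_2,\ g\ne h\}.$$

To raise the value of a form on a given subset of them, we use the linear space $\mathcal D$ of triples $D=(E,G,f)$ of the following kind:

- $E$ is a symmetric matrix on $Y$ with zero diagonal and $E[\mathbf 1_Y]=0$.
- $G$ is a symmetric matrix on the cells, whose $12\times12$ blocks satisfy $G_{gg}=0$ and $\sum_hG_{gh}=0$ for all $g$.
- $f=(f^m)_{m\in L_2}$, where $f^m=(f^m_1,\dots,f^m_\ell)\in(\mathbb R^N)^\ell$ and $\sum_gf^m_g=0$.

For $m\in L_2$ and $v$ supported on $S^\sharp_m$, put

$$D(v):=E[v_Y]+G[x]+v_m(f^m)^Tx .$$

LEMMA 5.3. *If $\mathcal J\subseteq\mathcal U$ and $|\mathcal J|<72\ell(\ell-1)$, then there is $D\in\mathcal D$ with $D(u)>0$ for all $u\in\mathcal J$.*

*Proof.* Suppose not. By Gordan's theorem of the alternative, there are weights $\lambda^m_{gh}\ge0$, supported on $\mathcal J$ and not all zero, such that

$$\sum_{m\in L_2}\sum_{g\ne h}\lambda^m_{gh}D(u^m_{gh})=0\qquad\text{for all }D\in\mathcal D.$$

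Varying $E$ shows that $\sum_{g\ne h}\lambda^m_{gh}$ does not depend on $m$. We scale the weights so that it equals $\ell(\ell-1)$.

Varying $f^m$ shows that

$$\Big(\sum_{h\ne g}\lambda^m_{gh}\Big)\tilde d_m+\Big(\sum_{h\ne g}\lambda^m_{hg}\Big)\tilde d'_m$$

does not depend on $g$. By linear independence, both coefficients equal $\ell-1$.

For $g\ne h$, the $(g,h)$ block of the weighted sum of the matrices $uu^T$ is

$$X_{gh}:=\sum_m\big(\lambda^m_{gh}\,\tilde d_m(\tilde d'_m)^T+\lambda^m_{hg}\,\tilde d'_m\tilde d_m^T\big).$$

Hence $\sum_{h\ne g}X_{gh}=(\ell-1)\tilde X$, where $\tilde X$ is the matrix of Theorem 3.4 for the perturbed pairs. So the blocks $G_{gh}:=X_{gh}-\tilde X$ and $G_{gg}:=0$ define an admissible $G$. Taking $D=(0,G,0)$ gives

$$0=\sum_{g\ne h}\langle G_{gh},X_{gh}\rangle=\sum_{g\ne h}\langle G_{gh},G_{gh}\rangle.$$

Thus $X_{gh}=\tilde X$ for all $g\ne h$. By Theorem 3.4, each unordered pair of cells carries at least 144 nonzero weights. This gives $|\mathcal J|\ge144\binom\ell2=72\ell(\ell-1)$, a contradiction. ∎

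THEOREM 5.4. *The parameters $\eta$ and $\varepsilon$ can be chosen so that the following holds. Suppose that*

$$M-\theta I=\sum_{i=1}^rv_iv_i^T,\qquad \theta\ge0,\quad v_i\ge0,\quad r<72\ell(\ell-1).$$

*Then $\theta=0$, and each $v_i$ has at most $2\ell+|W|$ nonzero entries.*

*Proof.* We choose small numbers in the order $\delta,\eta,\sigma,\varepsilon$.

As $\eta\to0$, the normalised members of $\mathcal U$ have distinct limits. Fix $\delta\in(0,1)$ so that, for all small $\eta$, their mutual distances in $\|\cdot\|$ exceed $6\delta$.

By Theorem 4.1, the form $A^0[v]:=C^0[\bar v]$ is copositive, and each of its tight sets lies in some $S^\sharp$ with $S\in\mathcal F$. Take an open neighbourhood of $A^0$ on which Lemma 2.3 applies and the trace is positive. Fix $\eta$ so that $F$ lies in this neighbourhood.

For each of the finitely many sets $\mathcal J$ in Lemma 5.3, fix a corresponding $D=(E,G,f)$ and define

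$$F_{\mathcal J}[v]:=C_{\xi,\,E_\varepsilon+\sigma E}[\bar v]+\eta\psi(x)+\sigma G[x]+\sigma\sum_{m\in L_2}\sum_{a\in N}w_{a,m}\sum_gf^m_{g,a}x_{g,a},\tag{5.3}$$

where $w_{a,m}:=v_m-v_{k_{\{a,m\}}}/\gamma_{\{a,m\}}$. For small $\sigma$ and $\varepsilon$, all these matrices lie in the same neighbourhood. The last two terms of (5.3) are unchanged if $x$ is replaced by $x^\circ$.

Since $E[\mathbf 1_Y]=0$, we get $F_{\mathcal J}[b^\sharp]=0$ for $b\in\mathcal B$. Since $G_{gg}=0$, we also get $F_{\mathcal J}[u^m_g]=F[u^m_g]=0$ for $m\in L_1$. Therefore

$$\langle F_{\mathcal J},M\rangle=0.\tag{5.4}$$

We now examine $F_{\mathcal J}$ on normalised vectors $v\ge0$ supported on $S^\sharp$, for each $S\in\mathcal F$. The letter $c$ denotes positive constants independent of $\sigma$ and $\varepsilon$.

*Case 1: $S=U\cup\{k_U\}$ or $S=H(p)\cup H(q)$. We show that $F_{\mathcal J}[v]\ge0$.*

The set $S$ contains at most two elements of $N$. For $H(p)\cup H(q)$ this follows from (H1), as the elements of $N$ are pairwise near. By Lemma 3.1(a), for small $\sigma$ we have

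$$\eta\psi(x)+\sigma G[x]\ge c|x^\circ|^2.$$

Let $S=U\cup\{k_U\}$. The first term of (5.3) is nonnegative by (4.1). The last term vanishes unless $U=\{a,m\}$ with $a\in N$ and $m\in L_2$. In that case its absolute value is $O(\sigma)|w_{a,m}|\,|x^\circ|$, while (4.1) bounds the first term below by $cw_{a,m}^2$. So the sum is nonnegative for small $\sigma$.

Let $S=H(p)\cup H(q)$. By (H1), the two neighbourhoods are disjoint and $C$ is the all-ones matrix on each. The first term of (5.3) is therefore

$$\Big(\sum_{i\in H(p)}\bar v_i-\sum_{j\in H(q)}\bar v_j\Big)^2+2\sum_{i\in H(p)}\sum_{j\in H(q)}(1+C_{ij})\bar v_i\bar v_j\ \ge\ c\sum_{i,j\text{ near}}\bar v_i\bar v_j .$$

The last term has absolute value $O(\sigma)\sum_{a,m}\bar x_a(v_m+v_{k_{\{a,m\}}})$. This involves only near pairs, so the sum is again nonnegative for small $\sigma$.

*Case 2: $S=S_m$ with $m\in L_1$. We show that $F_{\mathcal J}[v]\ge0$, with equality only if $x$ lies in a single cell.*

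Here $F_{\mathcal J}[v]=F[v]+\sigma G[x]$. On the compact set where $\bar x\notin\mathcal O$, Lemma 5.1 gives $F[v]>0$, and so $F_{\mathcal J}[v]>0$ for small $\sigma$.

If $\bar x\in\mathcal O$, let $v'$ be obtained from $v$ by moving all of $\bar x$ into one cell. Lemmas 3.1(b) and 5.1 give

$$F[v]=F[v']+\eta\big(\varphi(x)-Q[\bar x]\big)\ge c\sum_{g\ne h}\|x_g\|\,\|x_h\|.$$

As $G_{gg}=0$, the value $|G[x]|$ is at most a constant times the same sum. This proves the claim for small $\sigma$.

*Case 3: $S=S_m$ with $m\in L_2$. We show that $F_{\mathcal J}[v]>0$ unless $v$ is within $\delta$ of a normalised member of $\mathcal U\setminus\mathcal J$.*

Here $F_{\mathcal J}[v]=F[v]+\sigma D(v)+E_\varepsilon[v_Y]$. Consider the compact set of $v$ at distance at least $\delta$ from all those members. On this set $F\ge0$, and its zeros are normalised members of $\mathcal J$. The function $D$ is positive near these zeros, and $F$ is bounded away from zero on the rest of the set. Hence $F[v]+\sigma D(v)>0$ on the whole set for all small $\sigma>0$.

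We now fix one $\sigma$ that works for all $\mathcal J$ in all three cases. We then choose $\varepsilon>0$ so small that adding $E_\varepsilon[v_Y]$ preserves the strict inequality in Case 3. This fixes $M$.

Consider a decomposition as in the statement, and discard its zero vectors. Let $\mathcal J$ consist of those $u\in\mathcal U$ whose normalisation is within $3\delta$ of some normalised $v_i$. Each $v_i$ accounts for at most one $u$, so $|\mathcal J|\le r$ and $F_{\mathcal J}$ is defined.

Let $v=v_i/\|v_i\|$ and suppose that $F_{\mathcal J}[v]\le0$. Lemma 2.3 gives $S\in\mathcal F$ such that $y:=v_{S^\sharp}$ satisfies $\|v-y\|\le\delta$, and either $v=y$ or $F_{\mathcal J}[y]<F_{\mathcal J}[v]$. In particular $F_{\mathcal J}[y]\le0$, and $y/\|y\|$ is within $2\delta$ of $v$.

In Case 3, the vector $v$ would be within $3\delta$ of a normalised member of $\mathcal U\setminus\mathcal J$, contrary to the definition of $\mathcal J$. So Case 1 or Case 2 applies, and $F_{\mathcal J}[y]\ge0$. This forces $v=y$ and $F_{\mathcal J}[v]=0$. The cell part of $v$ then involves at most two elements of $N$, or only one cell. In either event $v$ has at most $2\ell+|W|$ nonzero entries.

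We have shown that $F_{\mathcal J}[v_i]\ge0$ for all $i$, and that equality implies the stated bound on the support. By (5.4),

$$0=\sum_iF_{\mathcal J}[v_i]+\theta\operatorname{trace}F_{\mathcal J}.$$

The trace is positive, so $\theta=0$ and equality holds for every $i$. ∎

**6. The cp-plus-rank in the interior of the completely positive cone.** We first record the upper bound against which the construction should be measured. The argument is elementary; see [1] for the semicontinuity properties of the two ranks.

LEMMA 6.1. *If $M\in\operatorname{int}(\mathcal C^*)$ has order $n$, then*

$$\operatorname{cpr}^+(M)=\limsup_{M'\to M}\operatorname{cpr}(M')\le p_n .$$

*Proof.* If $M=BB^T$ with $B>0$, then $(M')^{1/2}M^{-1/2}B$ is a strictly positive factor of every $M'$ close to $M$.

Conversely, for small $\theta>0$ the matrix $(I+\theta J)^{-1}M(I+\theta J)^{-1}$ is completely positive, and it tends to $M$ as $\theta\to0$. A shortest nonnegative factor $B$ of it has no zero column. So $(I+\theta J)B$ is a strictly positive factor of $M$. ∎

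The next lemma makes the cp-rank equal to the order.

LEMMA 6.2. *Let $M_0\in\operatorname{int}(\mathcal C^*)$ and $n\ge\operatorname{cpr}(M_0)$. Then $M_0$ is a principal submatrix of an interior matrix of order $n$ and cp-rank $n$.*

*Proof.* By splitting columns, write $M_0=BB^T$, where $B\ge0$ has exactly $n$ columns, all nonzero. If $B$ is square, there is nothing to prove. Otherwise let the rows of $B_\perp$ be an orthonormal basis of $\ker B$. With $J$ of the appropriate rectangular size we have $JB>0$. For small $\theta>0$, the square matrix

$$B':=\begin{pmatrix}B\\ JB+\theta B_\perp\end{pmatrix}$$

is therefore nonnegative and nonsingular. It satisfies

$$B'B'^T=\begin{pmatrix}I\\J\end{pmatrix}M_0\begin{pmatrix}I\\J\end{pmatrix}^T+\theta^2\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

By (1.1), $M_0$ has a strictly positive factor. Substituting it gives a decomposition of $B'B'^T$ that contains a strictly positive vector. So $B'B'^T$ is interior, again by (1.1). ∎

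THEOREM 6.3. *There is an absolute constant $K$ such that for every $n$ there is a matrix $M\in\operatorname{int}(\mathcal C^*)$ of order $n$ with $\operatorname{cpr}(M)=n$ and the following properties.*

(a) *In every rank-one decomposition of $M$ with fewer than $n^2/2-Kn$ terms, each vector has at most $n/6+K$ nonzero entries.*

(b) *Every rank-one decomposition of $M$ containing a strictly positive vector has at least $n^2/2-Kn$ terms. In particular, $\operatorname{cpr}^+(M)\ge n^2/2-Kn$.*

(c) *For every $\theta>0$ we have $\operatorname{cpr}(M-\theta I)\ge n^2/2-Kn$.*

*Proof.* Put $K:=|W|+|\mathcal B|+36$. If $n\le2K$, then (a)–(c) are vacuous and we take $M=(I+J)^2$.

Otherwise let $\ell:=\lfloor(n-|\mathcal B|)/12\rfloor\ge3$. Let $M_0$ be the matrix (5.1), with parameters as in Theorem 5.4. It is interior by Theorem 5.2, and $\operatorname{cpr}(M_0)\le12\ell+|\mathcal B|\le n$. Extend it to a matrix $M$ of order $n$ by Lemma 6.2. This adds at most $n-12\ell\le|\mathcal B|+11$ indices. We also have

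$$72\ell(\ell-1)\ge\tfrac12(n-|\mathcal B|-24)^2\ge\tfrac12n^2-Kn .$$

For $\theta\ge0$, a decomposition of $M-\theta I$ restricts to one of $M_0-\theta I$ with the same number of terms. Theorem 5.4 now gives (a) and (c). Since $n/6+K<n$, part (b) follows from (a). ∎

Combining this with Lemma 6.1 and the upper bound in (1.2), we obtain the following.

COROLLARY 6.4. *As $n\to\infty$,*

$$\max\{\operatorname{cpr}^+(M)\mid M\in\operatorname{int}(\mathcal C^*)\text{ of order }n,\ \operatorname{cpr}(M)=n\}=\tfrac12n^2+O(n).$$

Knowing that an interior matrix has a square nonnegative factor thus improves the worst-case length of the decompositions in (1.1) by at most a linear term. For the matrices of Theorem 6.3, maximising the smallest entry of a factor with $r$ columns, as in [9], gives the value zero for every $r$ with $n\le r<n^2/2-Kn$. With these numbers of columns, the optimal value does not distinguish them from boundary matrices of cp-rank $n$.

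Our constant $K$ is very large, so the theorem says nothing about small orders. The matrices are also exceptional, since the two ranks agree generically [1]. We have not determined the linear term in Corollary 6.4, or the exact set of pairs $(\operatorname{cpr},\operatorname{cpr}^+)$ that occur in the interior.
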